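# FINITE TERMINATION AND OPTIMAL THREE-TERM RECURRENCES OF CONJUGATE GRADIENT ALGORITHMS WITH EXACT LINE SEARCH ON ANALYTIC UNIFORMLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *On a convex quadratic function the conjugate gradient algorithm with exact line search terminates, and each iterate is the best point obtainable from all the gradients computed before it. We ask which other functions have these properties. Let $\varphi$ be the Legendre transform of a continuously differentiable, uniformly convex function $f$, centred at its minimizer. If $\varphi(g)=F(g^TBg,\|g\|^2)$ with $B$ symmetric, a two-term recurrence is proved to generate the optimal iterates from every starting point. If $\varphi(g)=\frac12g^TBg+\psi(\|g\|)$, the unmodified Fletcher–Reeves and Polak–Ribière–Polyak algorithms generate them, and terminate in at most $n$ steps. For real analytic, uniformly convex functions of $n\ge2$ variables we prove two converses. The Fletcher–Reeves algorithm terminates from a set of starting points of positive measure only if $\varphi$ has the second form. If the Hessian at the minimizer has at least four distinct eigenvalues, a three-term recurrence with arbitrary coefficients is optimal from such a set only if $\varphi$ has the first form, and then the third term is unnecessary. The number four cannot be lowered.*

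**Keywords:** Unconstrained optimization, Three-term conjugate gradient algorithms, Finite termination, Subspace minimization, Faber–Manteuffel theorem, Legendre transform

## 1. Introduction

Consider the problem

$$\min_{x\in R^n}f(x),\tag{1.1}$$

where $n\ge 2$ and $f$ is continuously differentiable and uniformly convex, with minimizer $x^*$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A three-term conjugate gradient algorithm has the form

$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.2}$$

$$d_{k+1}=-g_{k+1}+a_ks_k+b_ky_k,\qquad d_0=-g_0.\tag{1.3}$$

Throughout the paper the line search is exact, and a sequence which reaches $x^*$ stays there. The classical two-term algorithms use

$$d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\qquad \beta_{k+1}=\frac{\|g_{k+1}\|^2-\eta\,g_{k+1}^Tg_k}{\|g_k\|^2},\tag{1.4}$$

with $\eta=0$ for Fletcher–Reeves (FR) [7] and $\eta=1$ for Polak–Ribière–Polyak (PRP) [14, 15]. Under exact line search PRP coincides with the algorithm of Hestenes and Stiefel [10].

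In the TTSCAL algorithm, Andrei [1] selects $a_k$ and $b_k$ by minimizing a quadratic model of $f$. Earlier algorithms based on minimization over a few directions are due to Miele and Cantrell [13] and to Yuan and Stoer [19]. The natural standard for all of them is the *full-memory iteration*

$$x_{k+1}=\arg\min\{f(x):x\in x_0+\operatorname{span}\{g_0,\dots,g_k\}\},\tag{1.5}$$

whose worst-case performance on smooth convex functions is optimal among first-order methods in high dimension (see Drori and Taylor [5]). For quadratic functions (1.4) generates (1.5) and terminates. This raises two questions. For which functions can some choice of the coefficients in (1.3) generate (1.5)? For which functions does (1.4) terminate?

For linear systems the first question was answered by Faber and Manteuffel [6]. Apart from matrices with a minimal polynomial of low degree, an optimal recurrence of the classical length exists only for shifted and rotated Hermitian matrices. For nonlinear functions, sufficient conditions are known. Fried [8], Spedicato [17] and Boland, Kamgnia and Kowalik [2] obtained termination on monotone functions of a quadratic. Davidon [4] and Gourgeon and Nocedal [9] treated conic functions. In these works the algorithm is modified to suit the model. More recent studies, by Das Gupta, Freund, Sun and Taylor [3], Karimi and Vavasis [11] and Kuruzov, Dorofeev and Gasnikov [12], concern worst-case rates. We know of no earlier characterization for either question.

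In this paper both answers are expressed through the Legendre transform

$$\varphi(g)=\max_x\{g^T(x-x^*)-f(x)+f(x^*)\},$$

which is continuously differentiable and satisfies $\nabla\varphi(\nabla f(x))=x-x^*$. The relevant classes are

$$\varphi(g)=F(g^TBg,\|g\|^2)\tag{1.6}$$

and

$$\varphi(g)=\tfrac12g^TBg+\psi(\|g\|),\tag{1.7}$$

where $B$ is a symmetric matrix. Monotone functions of a quadratic correspond to the case in which $F$ does not depend on its second argument.

Section 2 shows that on the class (1.6) a two-term recurrence generates (1.5), and that on (1.7) the algorithms FR, PRP and TTSCAL do so without modification. Section 3 prepares the converses, for which $f$ is assumed real analytic. Let $\nu$ be the number of distinct eigenvalues of $\nabla^2f(x^*)$. Section 4 proves that, for $\nu\ge4$, an optimal three-term recurrence forces (1.6). Section 5 proves that termination of FR in any finite number of steps, or of PRP within $\nu$ steps, forces (1.7). In both converses the hypothesis is needed only on a set of starting points of positive measure. Section 6 gives an example and discusses the hypotheses.

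## 2. A class of functions with an optimal two-term recurrence

From now on we normalize $x^*=0$ and $f(0)=0$, so that $x_k=\nabla\varphi(g_k)$. The optimality conditions for (1.5) give

$$g_i^Tg_j=0\quad(i<j),\qquad g_j^Tx_i=g_j^Tx_j\equiv e_j\quad(i\le j),\tag{2.1}$$

where $e_j>0$ unless $g_j=0$.

**Proposition 2.1.** *Suppose that (1.6) holds. Then $\nabla f$ and $\nabla\varphi$ map every $B$-invariant subspace into itself, and for every $g$ there are scalars $\theta(g)$ and $\sigma(g)$ such that*

$$\nabla\varphi(g)=\theta(g)Bg+\sigma(g)g.\tag{2.2}$$

*If (1.7) holds, we may take $\theta\equiv1$.*

**Proof.** The orthogonal reflection which fixes a $B$-invariant subspace commutes with $B$. It therefore preserves $\varphi$ and $f$, and this gives the first statement. In particular (2.2) holds when $g$ and $Bg$ are dependent.

If they are independent, the common level set of the two quadratic forms in (1.6) is a smooth manifold near $g$, with normal space $\operatorname{span}\{Bg,g\}$. Since $\varphi$ is constant on it, (2.2) follows. Under (1.7), $\nabla\varphi(g)-Bg$ is the gradient of a radial function, hence a multiple of $g$. ■

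With $\theta_k=\theta(g_k)$ we obtain the following algorithm.

**Scaled FR algorithm**

| | |
|---|---|
| Step 1. | Choose $x_0$. If $g_0=0$, stop. Otherwise put $d_0=-g_0$ and $k=0$. |
| Step 2. | Minimize $f$ along $d_k$ to obtain $x_{k+1}$. If $g_{k+1}=0$, stop. |
| Step 3. | Put $\beta_{k+1}=\theta_{k+1}g_{k+1}^Tg_{k+1}/(\theta_kg_k^Tg_k)$ and $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$. |
| Step 4. | Increase $k$ by one and return to Step 2. |

**Theorem 2.1.** *Suppose that $f$ is continuously differentiable, uniformly convex and satisfies (1.6). Then, from every $x_0$, the scaled FR algorithm is well defined and generates the sequence (1.5). It reaches $x^*$ in at most as many steps as $B$ has distinct eigenvalues. If (1.7) holds, the same is true for FR, PRP and TTSCAL with exact line search.*

**Proof.** Consider the sequence (1.5). For $i<j$, (2.1) and (2.2) give

$$e_j=g_j^Tx_i=\theta_i\,g_i^TBg_j,\qquad g_i^Tx_j=\theta_j\,g_i^TBg_j.$$

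Hence $\theta_i\ne0$ whenever $g_{i+1}\neq0$, and

$$\theta_i\,g_i^Tx_j=\theta_je_j\qquad(i\le j).\tag{2.3}$$

Let $g_k\ne0$. Subtracting (2.3) for $j=k$ from (2.3) for $j=k+1$, we get

$$\theta_i\,g_i^Ts_k=\theta_k\,g_k^Ts_k\qquad(i<k).\tag{2.4}$$

Since $\theta_0,\dots,\theta_{k-1}$ are nonzero, these equations define a line in $\operatorname{span}\{g_0,\dots,g_k\}$.

Form $d_k$ from the same gradients by Step 3. By induction, $\theta_ig_i^Td_k=-\theta_k\|g_k\|^2$ for $i\le k$, so $d_k$ lies on this line. Therefore $s_k=\alpha_kd_k$, with $\alpha_k=-g_k^Ts_k/\|g_k\|^2>0$. The point $x_{k+1}$ minimizes $f$ on a set containing the search line, so it is the point found in Step 2.

The projections of $x_0$ on the eigenspaces of $B$ span an invariant subspace, which contains all iterates and gradients by Proposition 2.1. Since the gradients are orthogonal, the bound on the number of steps follows.

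Under (1.7), Step 3 is the FR formula, and it equals the PRP formula because $g_{k+1}^Tg_k=0$. With exact line search the TTSCAL direction is the Hestenes–Stiefel direction [1, (2.15)] and its acceleration factor is $1$. Its restart test is never met, again because $g_{k+1}^Tg_k=0$. ■

**Remark 2.1.** The numbers $\theta_k$ need not be known. By the theorem, minimizing $f$ over the plane $x_k+\operatorname{span}\{g_k,s_{k-1}\}$, as in [13], gives the same iterates.

## 3. Dependence on the starting point

For the converse results assume that:

(i) *$f$ is real analytic on $R^n$, $n\ge2$.*

(ii) *There is $\mu>0$ such that $\nabla^2f(x)\succeq\mu I$ for all $x$.*

Then $\varphi$ is also real analytic on $R^n$. From now on $A=\nabla^2f(0)$, $B=A^{-1}$, and $\lambda_1,\dots,\lambda_\nu$ are the distinct eigenvalues of $A$, in any order. The Taylor series of $\varphi$ begins with $\frac12g^TBg$. The symbol $\wedge$ denotes the exterior product, which vanishes exactly when its vector factors are dependent.

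**Proposition 3.1.** *Suppose that (i) and (ii) hold, and consider (1.5), FR or PRP. If a polynomial in the components of finitely many $x_k$ and $g_k$ vanishes for all $x_0$ in a set of positive measure, then it vanishes for all $x_0$.*

**Proof.** Let $x_0=x_0(t)$ run over a straight line. We show by induction that $x_k(t)$ is analytic. If $g_k\equiv0$, all later iterates vanish. Otherwise $g_0,\dots,g_k$ have only isolated zeros. For FR and PRP, $d_k(t)$ is then meromorphic, and it is not identically zero because $g_k^Td_k=-\|g_k\|^2$.

Near any $t_0$, divide each of $g_0,\dots,g_k$, or $d_k$, by a power of $t-t_0$ so that it becomes analytic and nonzero. In the case (1.5) the resulting vectors are orthogonal, by continuity. By the implicit function theorem, the minimizer of $f$ on $x_k$ plus their span is analytic in $t$. This minimizer is $x_{k+1}(t)$ when $g_k(t)\ne0$, and both are zero when $g_k(t)=0$. This completes the induction.

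By Fubini's theorem in polar coordinates, through any point there is a line which meets the given set in positive one-dimensional measure. The polynomial is analytic along this line, so it vanishes on the whole line. ■

We shall compare $f$ with $q(x)=\frac12x^TAx$. A *section* is a subspace spanned by $\nu$ unit eigenvectors of $A$, one for each eigenvalue. Every vector lies in some section. We use these eigenvectors as a basis of the section, and call a vector *generic* if all its coordinates are nonzero.

Bars denote the quantities generated on $q$, where (1.5), FR and PRP coincide. If $\bar g_0$ is generic, the following facts are classical [10]:

- The iteration stays in the section, $\bar g_j\neq0$ for $j<\nu$, and $\bar g_\nu=0$.
- We have $\bar g_j=P_j(A)\bar g_0$, where $P_j$ minimizes $\bar g_0^TBP(A)^2\bar g_0$ among polynomials of degree at most $j$ with $P(0)=1$.
- We have $\bar g_i^TB\bar g_j=\bar e_j$ for $i\le j$, and $\bar e_0>\dots>\bar e_\nu=0$.

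The function $f_\varepsilon(x)=f(\varepsilon x)/\varepsilon^2$ is analytic in $(\varepsilon,x)$ and equals $q$ at $\varepsilon=0$. Its Legendre transform is $\varphi_\varepsilon(g)=\varphi(\varepsilon g)/\varepsilon^2$, and its iterates, multiplied by $\varepsilon$, are iterates for $f$. Start from $x_0=B\bar g_0$, with $\bar g_0$ generic. By the implicit function theorem, the iterates $x_0,\dots,x_\nu$ for $f_\varepsilon$ are analytic in $\varepsilon$ near zero and tend to $\bar x_0,\dots,\bar x_\nu$.

## 4. Analysis of the three-term recurrence

Let $\nu\ge4$ and fix a section. For a homogeneous polynomial $h$ on it, define

$$\Omega(g,g')=g^T\nabla h(g')-g'^T\nabla h(g),\qquad D_j=\Omega(\bar g_0,\bar g_j)-\Omega(\bar g_1,\bar g_j).\tag{4.1}$$

Call $h$ *admissible* if, for every generic $\bar g_0$,

$$D_2/\bar e_2=D_3/\bar e_3=\dots=D_{\nu-1}/\bar e_{\nu-1}.\tag{4.2}$$

As we shall see, this is the linearized condition for the existence of an optimal three-term recurrence. We solve it by letting $\bar g_0$ approach a coordinate plane. Write vectors as $(u,v)\in R^2\times R^{\nu-2}$, and put

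$$\Lambda=\operatorname{diag}(\lambda_3,\dots,\lambda_\nu),\qquad R(\lambda)=(1-\lambda/\lambda_1)(1-\lambda/\lambda_2),\qquad V=\Lambda^{-1}R(\Lambda).$$

The diagonal matrix $V$ is invertible.

**Proposition 4.1.** *Let $(u,v)$ be generic and $\bar g_0=(u,tv)$. As $t\to0$,*

$$\bar g_1=(u'+o(1),\ tv'+o(t)),\qquad \bar g_j=(o(t),\ tv^{j}+o(t))\quad(2\le j<\nu),$$

*where*

$$\alpha=\frac{u_1^2+u_2^2}{\lambda_1u_1^2+\lambda_2u_2^2},\qquad u'=\frac{(\lambda_2-\lambda_1)u_1u_2}{\lambda_1u_1^2+\lambda_2u_2^2}\,(u_2,-u_1),\qquad v'=v-\alpha\Lambda v,\tag{4.3}$$

*and $v^2,\dots,v^{\nu-1}$ are the gradients of the conjugate gradient algorithm for the matrix $\Lambda$, started with $v^2=R(\Lambda)v$.*

**Proof.** The first steplength tends to $\alpha$, which gives $\bar g_1$, with $u_l'=(1-\alpha\lambda_l)u_l$. For $2\le j<\nu$, the polynomial $P_j$ minimizes

$$t^{-2}\sum_{l=1}^2P(\lambda_l)^2u_l^2/\lambda_l+v^T\Lambda^{-1}P(\Lambda)^2v.$$

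The minimum is at most the minimum of the second term over those competing polynomials which are divisible by $R$. Hence $P_j$ stays bounded and converges to the unique solution of this constrained problem, and the first term tends to zero. The constrained solution is $R$ times the conjugate gradient polynomial of degree $j-2$ for $R(\Lambda)v$. ■

The vectors $v^j$ form a basis of $R^{\nu-2}$, and $\hat e_j\equiv\lim\bar e_j/t^2=(v^j)^T\Lambda^{-1}v^j=(v^j)^TVv$. Therefore, for any vector $w$,

$$(v^j)^Tw/\hat e_j\ \text{ is independent of }j\iff w\in\operatorname{span}\{Vv\}.\tag{4.4}$$

**Proposition 4.2.** *Let $\nu\ge4$. A homogeneous polynomial of degree $m\ge3$ is admissible if and only if it is a polynomial in $g^TBg$ and $\|g\|^2$.*

**Proof.** For such a polynomial $\nabla h(g)=\tau(g)Bg+\sigma(g)g$ with scalar $\tau$ and $\sigma$. Thus $D_j=(\tau(\bar g_1)-\tau(\bar g_0))\bar e_j$, and (4.2) holds.

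Admissible polynomials of degree $m$ form a linear space, invariant under changes of sign of the coordinates. The main step of the converse is the following claim: *an admissible polynomial which vanishes on a two-dimensional coordinate plane is zero.*

Suppose that $h\ne0$ is admissible and vanishes for $v=0$. Let $H(u,v)\ne0$ be its part of lowest degree $\ell\ge1$ in $v$. By (4.1),

$$D_j=(\bar g_0-\bar g_1)^T\nabla h(\bar g_j)-\bar g_j^T(\nabla h(\bar g_0)-\nabla h(\bar g_1)).$$

Let $T_j$ be the limit of $t^{-\ell}$ times the first term; it is computed in each case below. By Proposition 4.1 and (4.2),

$$\frac{T_j-(v^j)^T[\nabla_vH(u,v)-\nabla_vH(u',v')]}{\hat e_j}\quad\text{is independent of }j.\tag{4.5}$$

*Case 1: $\ell\le m-2$.* Since $\nabla h(\bar g_j)=O(t^{m-1})$, we have $T_j=0$. By (4.4),

$$\nabla_vH(u,v)-\nabla_vH(u',v')\in\operatorname{span}\{Vv\}.\tag{4.6}$$

Fix $v$ and a vector $c\perp Vv$. The function $u\mapsto c^T\nabla_vH(u,v)$ is a form of degree $m-\ell$. By (4.6) and (4.3) it is $O(|u_1u_2|^{m-\ell})$ on the unit circle. It is therefore divisible by $(u_1u_2)^{m-\ell}$, and so it is zero. Hence $\nabla_vH(u,v)\wedge Vv=0$ identically.

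It follows that $\nabla_vH(u',v')$ is a multiple of $Vv'$ and, by (4.6), also a multiple of $Vv$. These two vectors are independent, because $v$ is not an eigenvector of $\Lambda$. Thus $\nabla_vH(u',v')=0$. By (4.3) the pairs $(u',v')$ fill a set with nonempty interior. So $\nabla_vH\equiv0$, contrary to $H\neq0$ and $\ell\ge1$.

For the other cases put $z=\Lambda v$ and $W=V\Lambda^{-1}$, so that $Vv=Wz$. We use the following fact: *a homogeneous polynomial $K$ with $\nabla K(z)\wedge Wz\equiv0$ is a constant multiple of a power of $z^TWz$.* Indeed, since there are at least two variables, $z_l$ divides $\partial_lK$, and so $\nabla K=\tau Wz$ with a polynomial $\tau$. The symmetry of the Hessian gives $\nabla\tau\wedge Wz=0$, and Euler's identity gives $(\deg K)K=\tau\,z^TWz$. The fact follows by induction on the degree.

*Case 2: $\ell=m$.* Here $h=H(v)$ and $T_j=\alpha z^T\nabla H(v^j)$. For fixed $v$ the vectors $v^j$ do not depend on $u$, while $\alpha$ ranges over an interval. Hence (4.5) holds separately for the coefficient of each power of $\alpha$. Powers above the first come only from $\nabla H(v-\alpha z)$.

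By (4.4), the coefficient of $\alpha^{m-1}$ gives $\nabla H(z)=\tau(z)Wz$. By the fact above $m$ is even, so $m-2\ge2$. The coefficient of $\alpha^{m-2}$ now shows that

$$\nabla^2H(z)v=\tau(z)Wv+(\nabla\tau(z)^Tv)Wz$$

is a multiple of $Wz$. Since $v$ and $z$ are independent, $\tau=0$, a contradiction.

*Case 3: $\ell=m-1$.* Here $h=u_1K(v)+u_2\tilde K(v)+h(0,v)$, and we may suppose that $K\ne0$. The part of $h$ which is odd in $u_1$ is admissible, so we may take $h=u_1K(v)$. Then $T_j=\alpha\lambda_1u_1K(v^j)$ and

$$\nabla_vH(u',v')=(1-\alpha\lambda_1)u_1\nabla K(v-\alpha z).$$

Divide (4.5) by $u_1$. The coefficient of $\alpha^{m-1}$ gives $\nabla K(z)\wedge Wz=0$, so $K$ is a nonzero multiple of a power of $z^TWz$. Consequently $u_1K(v)$ vanishes on the plane of the third and fourth coordinates, to order exactly $1\le m-2$. This contradicts Case 1 for that plane, and the claim is proved.

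Now let $h$ be any admissible polynomial. Its odd part in any coordinate vanishes on a coordinate plane, so it is zero. Thus $h(u,0)$ is a polynomial in $u_1^2$ and $u_2^2$. Since $\lambda_1\ne\lambda_2$, it agrees on the plane $v=0$ with a homogeneous polynomial in $g^TBg$ and $\|g\|^2$. The difference is admissible and vanishes on this plane, so it is zero. ■

**Theorem 4.1.** *Suppose that (i) and (ii) hold and $\nu\ge4$. For the sequence (1.5) the following statements are equivalent.*

*(a) For all $x_0$ in a set of positive measure, $s_{k+1}\in\operatorname{span}\{g_{k+1},s_k,y_k\}$ for all $k$.*

*(b) For every $x_0$, $s_{k+1}\in\operatorname{span}\{g_{k+1},s_k\}$ for all $k$.*

*(c) The function $\varphi$ has the form (1.6) with $B=\nabla^2f(x^*)^{-1}$.*

**Proof.** By Theorem 2.1, (c) implies (b), and clearly (b) implies (a).

Assume (a). For $k\ge3$ the vectors $g_0$ and $g_1$ are orthogonal to $g_k$ and $y_{k-1}$. Therefore

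$$(g_0^Ts_{k-1})(g_1^Ts_k)=(g_1^Ts_{k-1})(g_0^Ts_k).\tag{4.7}$$

By Proposition 3.1 this holds for every $x_0$, and hence also for every $f_\varepsilon$.

We show by induction that each homogeneous Taylor term of $\varphi$ is a polynomial in $g^TBg$ and $\|g\|^2$. Suppose that this is true below the degree $m\ge3$, and let $h$ be the term of degree $m$. Then

$$\nabla\varphi_\varepsilon(g)=\theta Bg+\sigma g+\varepsilon^{m-2}\nabla h(g)+O(\varepsilon^{m-1}),$$

where $\theta=1+O(\varepsilon)$ and $\sigma$ are scalar functions of $(\varepsilon,g)$.

Apply (1.5) to $f_\varepsilon$, starting from $B\bar g_0$ with $\bar g_0$ generic in a section. For $i<j\le\nu$, (2.1) gives

$$\theta_ig_i^Tx_j-\theta_je_j=\theta_ig_i^Tx_j-\theta_jg_j^Tx_i=\varepsilon^{m-2}\Omega(\bar g_i,\bar g_j)+O(\varepsilon^{m-1}).$$

Hence, for $2\le k<\nu$,

$$\theta_1g_1^Ts_k=\bar e_{k+1}-\bar e_k+O(\varepsilon),$$

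$$\theta_0g_0^Ts_k-\theta_1g_1^Ts_k=\varepsilon^{m-2}(D_{k+1}-D_k)+O(\varepsilon^{m-1}).$$

By (4.7) the ratio of the two left-hand sides does not depend on $k$. So neither does $(D_{k+1}-D_k)/(\bar e_{k+1}-\bar e_k)$. Since $D_\nu=\bar e_\nu=0$, this gives (4.2).

By Proposition 4.2, on each section $h$ is a polynomial in $g^TBg$ and $\|g\|^2$. This polynomial is determined by the values of $h$ on the plane of any two basis vectors. Changing one basis vector at a time, we see that it is the same for all sections. This completes the induction.

By analyticity, on the whole of $R^n$ we have $\nabla\varphi(g)\wedge g\wedge Bg=0$, and $\varphi$ is invariant under the orthogonal maps commuting with $B$. Hence $\varphi(g)=\Phi(\xi)$, where $\xi_l$ is the squared norm of the projection of $g$ on the $l$-th eigenspace. In the open positive orthant $\Phi$ is smooth, and its gradient is a combination of the vectors $(1/\lambda_l)_l$ and $(1,\dots,1)$.

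Therefore $\Phi$ is constant on each convex subset of the open orthant on which $\sum\xi_l/\lambda_l$ and $\sum\xi_l$ are fixed. To compare boundary points, add $\delta(1,\dots,1)$ to both and let $\delta\to0$. The two sums are $g^TBg$ and $\|g\|^2$, so (c) holds. ■

## 5. Finite termination analysis

Termination does not presuppose that the iterates are optimal, and it needs a separate argument. We first bound the number of steps by following a terminating run backwards. The idea of arguing backwards from termination was used for quadratic functions by Powell [16].

**Proposition 5.1.** *Suppose that (i) and (ii) hold. For every integer $M$ there is a neighbourhood of $x^*$ such that an FR run which starts in it and terminates within $M$ steps terminates within $\nu$ steps.*

**Proof.** Let $x_N\neq0$ and $x_{N+1}=0$, with $N<M$. The constants below depend only on $f$ and $M$. For $k\le N$ put

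$$t_k=\|g_k\|,\qquad z_k=g_k/t_k^2,\qquad p_k=z_0+\dots+z_k.$$

The FR formula gives $d_k=-t_k^2p_k$, so $s_k=-\gamma_kp_k$ with $\gamma_k>0$. The exact line search gives $g_{k+1}^Tp_k=0$ and $g_k^Tp_k=1$.

Near $0$ the function $f$ is comparable with $\|\nabla f\|^2$, so $t_j=O(t_k)$ for $j\ge k$. Hence $\|p_k\|$ is comparable with $1/t_k$. Moreover $\gamma_k=y_k^Ts_k$ is comparable with $\|s_k\|^2=\gamma_k^2\|p_k\|^2$, so $\gamma_k$ is comparable with $t_k^2$. From $y_k=As_k+O(t_k^2)$ and the symmetry of $A$ we get

$$\gamma_l\,p_l^Ty_k-\gamma_k\,p_k^Ty_l=O(t_k^2t_l)\qquad(k<l\le N).\tag{5.1}$$

We prove by downward induction on $k$ that

$$g_j^Tp_k=O(t_j),\qquad g_j^Tg_k=O(t_jt_k^2)\qquad(k<j\le N).\tag{5.2}$$

For $k=N$ there is nothing to prove. Assume (5.2) for $k+1$. The first estimate follows from $p_k=p_{k+1}-z_{k+1}$ when $j>k+1$, and from the line search when $j=k+1$. Thus $p_k^Ty_l=O(t_l)$ for $l>k$, and (5.1) gives $p_l^Ty_k=O(t_k^2/t_l)$. On the other hand,

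$$p_l^Ty_k=\sum_{j=k+2}^lg_{k+1}^Tz_j-\sum_{j=k+1}^lg_k^Tz_j.$$

The first sum is $O(t_k^2/t_l)$ by the induction hypothesis, and hence so is the second. Taking differences in $l$ gives $g_k^Tz_l=O(t_k^2/t_l)$, which is the second estimate in (5.2).

Now let $E$ be a section containing $x_N$. We claim that

$$\operatorname{dist}(p_k,E)=O(1),\qquad\operatorname{dist}(x_k,E)=O(t_k^2).\tag{5.3}$$

For $k=N$ both distances are zero, because $x_N=\gamma_Np_N$. Suppose that (5.3) holds for $k$. Since $E$ is $A$-invariant and $g_k=Ax_k+O(t_k^2)$, we have $\operatorname{dist}(g_k,E)=O(t_k^2)$. Then (5.3) for $k-1$ follows from $p_{k-1}=p_k-z_k$ and $x_{k-1}=x_k+\gamma_{k-1}p_{k-1}$.

The $N+1$ unit vectors $g_k/t_k$ therefore lie within $O(t_0)$ of $E$, and their mutual inner products are $O(t_0)$. For small $t_0$ their projections on $E$ are independent. Hence $N+1\le\nu$. ■

The next proposition exploits the last step. As a rational function of the starting point, the last nonzero gradient has a pole which the earlier iterates do not have.

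**Proposition 5.2.** *Suppose that (i) and (ii) hold, $\nu\ge3$, and FR or PRP terminates within $\nu$ steps from every starting point. Suppose that the Taylor terms of $\varphi-\frac12g^TBg$ below the degree $m\ge3$ are radial, and let $h$ be the restriction to a section of the term of degree $m$. Then $(v^TBv)^{m-2}$ divides every component of $v\wedge\nabla h(v)$.*

**Proof.** Put $N=\nu-1$, $Q(v)=v^TBv$ and $\chi(\lambda)=\prod_l(\lambda-\lambda_l)$. For a generic $v$ in the section, let $\bar g_0$ have the coordinates $1/(\chi'(\lambda_l)v_l)$. Apply the algorithm to $f_\varepsilon$, starting from $B\bar g_0$. Define

$$p=-\frac{d_{N-1}}{\|g_{N-1}\|^2},\qquad w=x_{N-1}-\frac{p^Tx_{N-1}}{\|p\|^2}\,p,\qquad e=g_N^Tx_N.$$

*The termination identity.* The vector $w$ is also the component of $x_N$ orthogonal to $p$. Termination means that $x_N$ is a multiple of $d_N$. Since $g_N^Tp=0$, (1.4) gives

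$$g_N=\frac{e\,w}{\|w\|^2},\qquad x_N=w+(e-\eta\,g_{N-1}^Tw)\,p.\tag{5.4}$$

By the hypothesis on $\varphi$, we have $x_N=Bg_N+\sigma g_N+r$, where $\sigma$ is a scalar and $r=O(\varepsilon^{m-2})$. The projection of $r$ on the section is $\varepsilon^{m-2}\nabla h(\bar g_N)+O(\varepsilon^{m-1})$. Dividing by $e$ and taking the exterior product with $w$, we obtain

$$w\wedge\Big(p-\frac{Bw}{\|w\|^2}\Big)-\eta\,\frac{g_{N-1}^Tw}{e}\,w\wedge p=\frac{w\wedge r}{e}.\tag{5.5}$$

*Rationality.* The positive definite form $Q$ is irreducible over the reals. Let $\mathcal R$ be the ring of real rational functions of $v$ with denominator not divisible by $Q$. We show that the coefficient of $\varepsilon^{m-2}$ on the left of (5.5) has components in $\mathcal R$.

Let $G_k^{(s)}=\det[\bar g_0^TA^{i+j+s}\bar g_0]_{0\le i,j<k}$, with $G_0^{(s)}=1$. The determinant formulas for orthogonal polynomials [18] give

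$$\|\bar g_k\|^2=\frac{G_{k+1}^{(0)}G_k^{(0)}}{(G_k^{(1)})^2},\qquad\frac{\|\bar g_k\|^2}{\bar d_k^TA\bar d_k}=\frac{G_{k+1}^{(0)}G_k^{(1)}}{G_k^{(0)}G_{k+1}^{(1)}},\qquad\|\bar p\|^2=\sum_{k<N}\frac1{\|\bar g_k\|^2}=\frac{G_{N-1}^{(2)}}{G_N^{(0)}}.\tag{5.6}$$

By the Cauchy–Binet formula, $G_k^{(s)}\prod_lv_l^2$ is a nonzero polynomial of total degree $2(\nu-k)$, and of degree at most two in each variable. Since $Q$ has degree two in each variable, it can divide this polynomial only if the quotient is constant. This is impossible for $k\le N-1$. For $k=N$ and $s=0$, the same formula gives a constant multiple of $\|v\|^2$, which is not a multiple of $Q$.

By (5.6), the quantities $\|\bar g_k\|^2$ for $k\le N-1$, $\bar d_k^TA\bar d_k$ for $k\le N-2$, and $\|\bar p\|^2$ are therefore invertible in $\mathcal R$.

Next, partial fractions give $v^TA^j\bar g_0=0$ for $0\le j<N$ and $v^TB\bar g_0=-1/\chi(0)$. Thus $\bar g_N$ is parallel to $v$. By (5.4) and (2.1), $\bar w$ is the projection of $\bar x_0$ on this direction. Hence

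$$\bar w=-\frac{v}{\chi(0)\|v\|^2},\qquad\frac1{\bar e}=\frac{\bar w^TB\bar w}{\|\bar w\|^4}=\chi(0)^2Q(v),\tag{5.7}$$

where the second formula follows from $\bar e=\bar g_N^TB\bar g_N$ and (5.4). In particular $\|\bar w\|^2$ is invertible in $\mathcal R$.

The Taylor coefficients in $\varepsilon$ of $\alpha_k$ are found recursively from $d_k^T\nabla f_\varepsilon(x_k+\alpha_kd_k)=0$, and the only divisor needed is $\bar d_k^TA\bar d_k$. The vectors $g_{N-1}$, $p$ and $w$ involve only the line searches with $k\le N-2$. Consequently all Taylor coefficients of $g_{N-1}$, $p$, $w$ and $1/\|w\|^2$ have components in $\mathcal R$. This deals with the first term of (5.5).

For the second term we show that $g_{N-1}^Tw=O(\varepsilon^{m-2})$. Let $\varphi^0$ be $\frac12g^TBg$ plus the radial Taylor terms of degree below $m$, the latter multiplied by a smooth radial cutoff equal to one near zero. With a cutoff of small enough radius, $\nabla^2\varphi^0$ is uniformly close to $B$. The Legendre transform $f^0$ of $\varphi^0$ is then uniformly convex, belongs to the class (1.7), and satisfies $f-f^0=O(\|x\|^m)$.

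For $f^0$ we have $g_{N-1}^Tw=0$, by Theorem 2.1 and (5.4). The Taylor coefficients of the iterates for $f_\varepsilon$ and $f^0_\varepsilon$ agree below the order $m-2$, which proves the estimate. Thus $1/e$ contributes to the coefficient of $\varepsilon^{m-2}$ only through $1/\bar e$, which lies in $\mathcal R$ by (5.7).

*Conclusion.* The coefficient of $\varepsilon^{m-2}$ on the right of (5.5), projected on the section, is $\bar w\wedge\nabla h(\bar g_N)/\bar e$. By (5.4) and (5.7), this is an invertible element of $\mathcal R$ times $v\wedge\nabla h(v)/Q(v)^{m-2}$. Its components lie in $\mathcal R$, and the divisibility follows. ■

**Theorem 5.1.** *Suppose that (i) and (ii) hold and the line search is exact. The following statements are equivalent.*

*(a) FR reaches $x^*$ in finitely many steps from all $x_0$ in a set of positive measure.*

*(b) PRP reaches $x^*$ within $\nu$ steps from all $x_0$ in a set of positive measure.*

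*(c) From every $x_0$, both algorithms generate (1.5) and reach $x^*$ within $\nu$ steps.*

*(d) The function $\varphi$ has the form (1.7) with $B=\nabla^2f(x^*)^{-1}$.*

**Proof.** By Theorem 2.1, (d) implies (c), and (c) implies (a) and (b).

Under (a), there is an $M$ such that $x_M=0$ on a set of positive measure, and hence everywhere by Proposition 3.1. By Proposition 5.1, $x_\nu=0$ for all $x_0$ near zero. Thus, under (a) or (b), Proposition 3.1 shows that the corresponding algorithm has $x_\nu=0$ for every $x_0$. It remains to deduce (d).

If $\nu=1$, termination in one step means that $\nabla\varphi(g)$ is always a multiple of $g$. Then $\varphi$ is radial, and $B$ is a multiple of the identity, so (d) holds.

Let $\nu\ge2$. Suppose inductively that the Taylor terms of $\varphi-\frac12g^TBg$ below the degree $m\ge3$ are radial. Let $h$ be the restriction to a section of the term of degree $m$. We show that $v\wedge\nabla h(v)=0$.

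*The case $\nu=2$.* Here $g_1^Tg_0=0$, and termination means that $x_1$ is a multiple of $g_0/\|g_0\|^2+g_1/\|g_1\|^2$. Hence $g_0^Tx_1=g_1^Tx_1=g_1^Tx_0$. For $f_\varepsilon$, the terms of order $\varepsilon^{m-2}$ in this identity give $\Omega(\bar g_0,\bar g_1)=0$, with $\Omega$ as in (4.1).

Put $\tau(g)=\det(g,\nabla h(g))/\|g\|^2$. Since $\bar g_1\perp\bar g_0$, the last equation reads $\tau(\bar g_0)=-\tau(\bar g_1)$. The steepest descent map $\bar g_0\mapsto\bar g_1$ preserves generic vectors of the plane, and its iterates tend to zero. As $\tau$ is homogeneous of degree $m-2>0$, it vanishes.

*The case $\nu\ge3$.* The components of $v\wedge\nabla h$ have degree $m$, and by Proposition 5.2 they are divisible by $Q^{m-2}$. For $m\ge5$ they must therefore vanish.

For $m=4$, each component $v_i\partial_jh-v_j\partial_ih$ is a constant multiple of $Q^2$. Its mean over the unit circle of the $(i,j)$ plane is zero, so the constant is zero.

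For $m=3$, we have $v\wedge\nabla h=Q\,L$, where $L$ is a bivector with linear components and $v\wedge L=0$. Since $\nu\ge3$, exactness of the Koszul complex gives $L=v\wedge c$ with a constant vector $c$. Hence $\nabla h=Qc+(b^Tv)v$ for some constant vector $b$. The symmetry of the Hessian gives $2c\wedge Bv+v\wedge b=0$, and so $c\wedge v\wedge Bv=0$. Taking for $v$ the sum of two basis vectors, we see that $c$ lies in every two-dimensional coordinate plane. Thus $c=0$.

In all cases $h$ is a constant multiple of $\|v\|^m$ on the section. Sections with a common basis vector have the same constant, so the whole term of degree $m$ is radial. This completes the induction. By analyticity, $\varphi-\frac12g^TBg$ is invariant under all rotations of $R^n$, which is (d). ■

## 6. Examples and discussions

**An example.** Let $f$ be the Legendre transform of

$$\varphi(g)=\tfrac12g^TCg+5\ln(1+\|g\|^2),\qquad C=\begin{pmatrix}19&8&4\\8&10&6\\4&6&7\end{pmatrix}.$$

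We have $C\succ2I$, and the Hessian of the logarithmic term has its eigenvalues in $[-5/4,10]$. Hence $f$ satisfies (i) and (ii) and has a Lipschitz continuous gradient. Points and gradients are related by $x=Cg+10g/(1+\|g\|^2)$. By Theorem 2.1, FR terminates within three steps from every starting point. The following run can be checked by hand.

| $k$ | $x_k$ | $g_k$ | $d_k$ | $\alpha_k$ |
|---|---|---|---|---|
| 0 | $(60,24,12)$ | $(3,0,0)$ | $(-3,0,0)$ | $44/3$ |
| 1 | $(16,24,12)$ | $(0,2,0)$ | $(-4/3,-2,0)$ | $9$ |
| 2 | $(4,6,12)$ | $(0,0,1)$ | $(-1/3,-1/2,-1)$ | $12$ |
| 3 | $(0,0,0)$ | $(0,0,0)$ | | |

This function is not a monotone function of a quadratic. If it were, $x$ would always be parallel to $\nabla^2\varphi(0)g=(C+10I)g$, which fails in the first row.

**Changes of variables.** The class (1.7) depends on the Euclidean norm, and this gives a characterization of quadratic functions.

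**Corollary 6.1.** *Suppose that (i) and (ii) hold, and let $T$ be invertible and not a multiple of an orthogonal matrix. If FR with exact line search terminates from a set of positive measure both for $f(x)$ and for $f(Tx)$, then $f$ is quadratic.*

**Proof.** The two Legendre transforms are $\varphi(g)$ and $\varphi(T^{-T}g)$. By Theorem 5.1, the Taylor term of $\varphi$ of degree $m\ge3$ is $c_m\|g\|^m$, and $c_m\|T^{-T}g\|^m$ is also radial. Hence $c_m=0$. ■

**Four eigenvalues are needed in Theorem 4.1.** Let $n=\nu=3$. Then (1.5) terminates within three steps, and $s_1\in\operatorname{span}\{g_1,s_0\}$ always holds. The vectors $g_2,s_1,y_1$ span $R^3$ whenever $g_2\ne0$ and $g_0^Ts_1\neq0$. By the comparison with $q$ in Section 3, this occurs on an open set of starting points. So statement (a) of Theorem 4.1 holds for every such $f$, whereas (1.6) requires $f$ to be symmetric about $x^*$.

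**The TTSCAL algorithm.** Under (i) and (ii), TTSCAL with exact line search terminates within $\nu$ steps from every starting point if and only if (1.7) holds. Sufficiency is part of Theorem 2.1. For necessity, the comparison with $q$ gives an open set of starting points on which the restart test is not met at $x_1,\dots,x_{\nu-1}$. On this set the first $\nu$ steps are those of PRP, and Theorem 5.1 applies.

## 7. Conclusions

With exact line search, the optimality and the finite termination of conjugate gradient algorithms extend beyond quadratic functions and their monotone transforms. The reason is that adding a multiple of $g$ to $\nabla\varphi(g)$ does not change the products $g_i^T\nabla\varphi(g_j)$ between distinct orthogonal gradients.

Among analytic uniformly convex functions of at least two variables, (1.7) is exactly the class on which the Fletcher–Reeves algorithm terminates. On any other such function it fails to terminate from almost every starting point. When the Hessian at the minimizer has at least four distinct eigenvalues, (1.6) is exactly the class on which a three-term recurrence can match full memory, and two terms already suffice there.

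We have not treated the converses for nonanalytic functions, termination of PRP in more than $\nu$ steps, or recurrences which retain several pairs $(s_k,y_k)$. The results also leave open what the third term contributes under inexact line search.
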